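# ON THE LIMITS OF THE WEIGHTED CENTRAL PATHS OF SUFFICIENT LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central path of a strictly feasible monotone linear complementarity problem (LCP) ends at the analytic center of the solution set. This fails for sufficient LCPs. We determine the limit of every weighted central path, feasible or infeasible, of a solvable sufficient LCP. The limit satisfies the equation of the weighted and shifted analytic center, with the normals of the solution set replaced by a second family of vectors having the same oriented matroid. Every such family occurs. For strictly feasible $P_*(\kappa)$ problems with a given solution polytope, the possible limits of the central path are exactly the analytic centers with weights in $[1,1+4\kappa]$. If the polytope is defined by a totally unimodular matrix and a maximal complementarity solution is given, then the limit can be approximated within a factor 2 in polynomial time, whatever the handicap. In general this task is at least as hard as solving simple stochastic games, even if a central point and a strictly complementary solution are given and the polytope has two variables per inequality.

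**Key words.** linear complementarity, sufficient matrix, central path, analytic center, oriented matroid, stochastic game

**AMS subject classifications.** 90C33, 90C51, 52C40, 91A15

## 1. Introduction.

When a linear complementarity problem (LCP) has several solutions, the central path selects one of them. For monotone problems this selection is well understood. By the work of McLinden [16] and Megiddo [17], the central path of a strictly feasible monotone LCP converges to the analytic center of the solution set, and a weighted path converges to the corresponding weighted analytic center. The consequences for the iterates of interior point methods were studied in [2]. Bonnans and Potra [3] treated infeasible paths, which lead to a shifted analytic center. In all these cases the limit minimizes an explicit strictly convex function on the solution set. In semidefinite programming the limit may differ from the analytic center, but only when strict complementarity fails [11].

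Much of the theory has been carried over to the sufficient LCPs of [6], which by [23] are the problems having the $P_*(\kappa)$ property of [14] for some $\kappa\ge0$. Their weighted infeasible paths converge, and they are analytic at the end point in the path parameter or in its square root [21, 22]. The limit is a maximal complementarity solution. Lower bounds for its positive components, which lose a factor $(1+4\kappa)n$, follow in the feasible case from [12]. Potra and Stoer [20] used the analyticity to construct higher order methods with superlinear convergence. The dependence of the complexity of sufficient LCP on the handicap has recently been improved in [7, 15].

To our knowledge it has not been determined which solution the limit is. In a side remark of [20, section 3.1] it is identified with the analytic center, or with the shifted analytic center if the path is infeasible. No theorem of [20] depends on this remark, but it does not hold for all sufficient problems. The LCP with constraints

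$$s_1=(1+4\kappa)x_2,\qquad s_2=1-x_1 \tag{1.1}$$

is $P_*(\kappa)$, and its solutions are given by $x_2=0$, $0\le x_1\le1$. Its central path has $x_1=1/(2+4\kappa)$, whereas the analytic center has $x_1=1/2$.

The matrix of (1.1) becomes skew symmetric after a row scaling. One might therefore expect that the monotone theory always remains true after the logarithmic barrier is reweighted by factors determined by the problem. In the present paper we show that this is correct for totally unimodular solution sets and false already for quadrilaterals.

The general answer is as follows. Let the solution set be described by inequalities $y_i(\xi)=y_i^*+a_i^T\xi\ge0$. Its analytic center is the solution of $\sum_i a_i/y_i(\xi)=0$. The limit of the central path is the solution of

$$\sum_i\frac{\tilde a_i}{y_i(\xi)}=0, \tag{1.2}$$

where the vectors $\tilde a_i$ are obtained from the data by linear algebra and realize the same oriented matroid as the $a_i$. Conversely, every realization comes from a sufficient LCP. We prove this for weighted infeasible paths and without assuming strict complementarity. It yields an exact criterion for the validity of the remark in [20], and the exact set of possible limits of feasible central paths for a given $\kappa$.

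Equation (1.2) need not be a gradient equation, and this has computational consequences. We construct sufficient LCPs whose solution set is known explicitly, but for which even a rough approximation of the limit solves a given discounted stochastic game. No polynomial time algorithm for these games is known to us; see [15, section 1.2] for recent progress.

Several ingredients are due to others. Dividing the vanishing variables by the path parameter is the standard device of [21, 22]. The perturbation in the proof of Lemma 3.1(a) is the one behind the characterization of sufficiency in [7, Theorem 1.4]. Sufficiency was linked to oriented matroids by Fukuda and Terlaky [8] in connection with pivoting. Pairs of subspaces with equal sign vectors appear in the generalized Birch theorem of Müller and Regensburger [19], which concerns an analogue of (1.2) with $\log y_i$ in place of $1/y_i$. Games were reduced to $P$-matrix complementarity problems in [9, 13], and we use the same inequalities for the players. In those reductions the difficulty is to find the unique solution, whereas in ours all solutions are known.

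The paper is organized as follows. Section 2 recalls the facts we need and associates two subspaces with the optimal face. In section 3 we characterize the limit, compare it with analytic centers, describe its dependence on the weights, and study the complexity of computing it. Section 4 contains some conclusions.

**Conventions.** Products, quotients, absolute values, and inequalities of vectors are taken componentwise. We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\lceil x,s\rfloor$ for the concatenation of $x,s\in\mathbb R^n$. For $z=\lceil x,s\rfloor$ we set $\mu(z)=x^Ts/n$. If $V$ is a subspace and $d$ is a vector, then $dV=\{da:a\in V\}$. Polynomial time refers to rational data encoded in binary.

## 2. The sufficient horizontal LCP and its optimal face.

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We consider the horizontal LCP (HLCP)

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0, \tag{2.1}$$

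and we write $\Phi$ for the null space of $[Q\ R]$. The pair $(Q,R)$ is *sufficient* if

$$\lceil u,v\rfloor\in\Phi,\ uv\le0\ \Rightarrow\ uv=0,\qquad\quad \lceil u,v\rfloor\in\Phi^\perp,\ uv\ge0\ \Rightarrow\ uv=0 . \tag{2.2}$$

For $\kappa\ge0$ and a vector $g$ of any dimension let

$$\psi(g)=\max\{d^Tg:\ e\le d\le(1+4\kappa)e\}=(1+4\kappa)\sum_{g_i>0}g_i+\sum_{g_i<0}g_i .$$

This function is continuous, positively homogeneous, and nondecreasing in each component. The pair is $P_*(\kappa)$ if

$$\psi(uv)\ge0\qquad\forall\,\lceil u,v\rfloor\in\Phi . \tag{2.3}$$

The following facts are collected in [20, section 2]. A pair is sufficient if and only if it is $P_*(\kappa)$ for some $\kappa$, and in that case $\dim\Phi=n$. Suppose that (2.1) is sufficient and solvable. Let $\mathcal B$ be the set of indices $i$ with $x_i>0$ in some solution, and let $\mathcal N$ be the set of indices with $s_i>0$ in some solution. These sets are disjoint, and there is a *maximal complementarity solution* $z^*$, that is, a solution with $x^*_{\mathcal B}>0$ and $s^*_{\mathcal N}>0$. The remaining indices form the set $\mathcal J$.

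A starting point $z^0=\lceil x^0,s^0\rfloor>0$ defines

$$\tau_0=\mu(z^0),\qquad \bar b=(b-Qx^0-Rs^0)/\tau_0,$$

and, for each weight vector $p>0$, the system

$$xs=\tau p,\qquad Qx+Rs=b-\tau\bar b,\qquad x,s>0 . \tag{2.4}$$

We speak of *feasible paths* if $\bar b=0$. We need only the following part of [20, Theorem 2.2], which goes back to Stoer and Wechs.

THEOREM 2.1. *If HLCP is sufficient and solvable, then* (2.4) *has exactly one solution $z(\tau,p)$ for $0<\tau\le\tau_0$ and $p>0$, and $z(\tau,p)$ extends continuously to $[0,\tau_0]\times\mathbb R^n_{++}$.*

Clearly $z(0,p)$ solves (2.1). Exchanging the variables $x_i$ and $s_i$ preserves (2.1)–(2.4), so we assume from now on that $\mathcal N=\emptyset$. To exclude a trivial case we also assume $\nu:=|\mathcal B|\ge1$. Every solution then has $s=0$ and $x_{\mathcal J}=0$, and we identify it with $y=x_{\mathcal B}\in\mathbb R^\nu$. Define

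$$\begin{aligned}
V&=\{u_{\mathcal B}:\ \lceil u,0\rfloor\in\Phi,\ u_{\mathcal J}=0\},\\
\tilde V&=\{v_{\mathcal B}:\ \lceil 0,v\rfloor\in\Phi^\perp,\ v_{\mathcal J}=0\},\\
W&=\{v_{\mathcal B}:\ \lceil u,v\rfloor\in\Phi\text{ for some }u\}.
\end{aligned} \tag{2.5}$$

It is immediate that $\tilde V=W^\perp$. With $y^*=x^*_{\mathcal B}>0$, the *optimal face* and its relative interior are

$$F=(y^*+V)\cap\mathbb R^\nu_+,\qquad F^\circ=(y^*+V)\cap\mathbb R^\nu_{++}. \tag{2.6}$$

Thus $F$ determines $V$. We will see that it determines only the sign patterns of $\tilde V$.

## 3. Limits of weighted central paths.

### 3.1. The twisted center.

The *analytic center of $F$ with weights $d>0$* is the minimizer of $-\sum_i d_i\log y_i$ on $F^\circ$. It is characterized by $d/y\perp V$. The *shifted analytic center* is the minimizer of $c^Ty-\sum_i\log y_i$ on $F^\circ$, where

$$c=s^0_{\mathcal B}/\tau_0 .$$

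It is characterized by $e/y-c\perp V$. We call $y$ a *twisted center* if

$$y\in F^\circ,\qquad p_{\mathcal B}/y-c\ \perp\ \tilde V . \tag{3.1}$$

If $V$ and $\tilde V$ are the ranges of matrices with rows $a_i^T$ and $\tilde a_i^T$, then (3.1) with $p=e$ and $c=0$ is (1.2).

For subspaces of $\mathbb R^\nu$ we write $V\sim\tilde V$ if

$$\{\operatorname{sign}a:a\in V\}=\{\operatorname{sign}a:a\in\tilde V\},$$

that is, if they define the same oriented matroid [1]. In that case $\dim V=\dim\tilde V$, because the dimension of a subspace is the least size of an index set on which none of its nonzero vectors vanishes. The subset

$$\mathcal R(V)=\{\tilde V:\tilde V\sim V\}$$

of the Grassmannian is the *realization space* of the oriented matroid. It contains $dV$ for every $d>0$.

### 3.2. Technical results.

LEMMA 3.1. *If HLCP is $P_*(\kappa)$ and solvable, then the subspaces* (2.5) *have the following properties.*

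(a) *$\psi(aw)\ge0$ for all $a\in V$ and $w\in W$. In particular, $aw\le0$ implies $aw=0$.*

(b) *For each $a\in V$ there is $d\in[1,1+4\kappa]^\nu$ with $da\in\tilde V$. For each $w\in W$ there is $d\in[1,1+4\kappa]^\nu$ with $dw\in V^\perp$.*

(c) $V\sim\tilde V$.

*Proof.* (a) Extend $a$ by zeros to $\hat a\in\mathbb R^n$, and choose $\lceil u,v\rfloor\in\Phi$ with $v_{\mathcal B}=w$. For $t>0$ we have $\lceil\hat a+tu,tv\rfloor\in\Phi$, so (2.3) gives $\psi((\hat a+tu)v)\ge0$. Now let $t\to0$.

(b) Suppose that the compact convex set $\{da:d\in[1,1+4\kappa]^\nu\}$ does not meet $\tilde V$. By strict separation there is $w\in\tilde V^\perp=W$ with $w^T(da)<0$ for all such $d$. This means $\psi(aw)<0$, contrary to (a). The second statement is proved in the same way.

(c) By (b), each sign vector of $V$ is a sign vector of $\tilde V$. The proof of this inclusion used only the sufficiency of the pair and the formulas (2.5), so it is valid for any index set $\mathcal B$ with complement $\mathcal J$. Consider the $n$-dimensional space

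$$\Phi'=\{\lceil v,-u\rfloor:\lceil u,v\rfloor\in\Phi^\perp\},\qquad\text{for which}\qquad \Phi'^\perp=\{\lceil v,-u\rfloor:\lceil u,v\rfloor\in\Phi\}.$$

Replacing $\Phi$ by $\Phi'$ interchanges the two conditions in (2.2), so $\Phi'$ is the null space of a sufficient pair. The same replacement interchanges $V$ and $\tilde V$ in (2.5). This gives the opposite inclusion. ∎

The next lemma is standard [1, section 3.5].

LEMMA 3.2. *Let $A,\tilde A\in\mathbb R^{\nu\times k}$ have rank $k$. If corresponding $k\times k$ minors of $A$ and $\tilde A$ have equal signs, then $\operatorname{range}A\sim\operatorname{range}\tilde A$.*

*Proof.* Up to scalar factors, the nonzero vectors of minimal support in $\operatorname{range}A$ are the nonzero vectors whose $i$th entry is the determinant formed from $k-1$ fixed rows of $A$ followed by its $i$th row. Hence the sign vectors of minimal support agree for the two ranges. Every vector of a subspace is a sum, without cancellation in any component, of vectors of minimal support. Therefore all sign vectors agree. ∎

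We now show that Lemma 3.1(c) is the only restriction on $\tilde V$.

LEMMA 3.3. *Let $V\sim\tilde V$ be subspaces of $\mathbb R^\nu$, let $W=\tilde V^\perp$ and $y^*>0$, and let $H$ be a nonnegative diagonal matrix. Then*

$$xs=0,\qquad x-Hs\in y^*+V,\qquad s\in W,\qquad x,s\ge0 \tag{3.2}$$

*is a sufficient HLCP with the strictly complementary solution $\lceil y^*,0\rfloor$. Its optimal face is* (2.6)*, and its subspaces* (2.5) *are $V,\tilde V,W$. Moreover, strict feasibility of* (3.2)*, existence of a positive vector in $W$, and boundedness of $F$ are equivalent.*

*Proof.* Since $\dim V=\dim\tilde V$, the affine constraints amount to $\nu$ equations. Their null space is

$$\Phi=\{\lceil a+Hw,w\rfloor:a\in V,\ w\in W\}.$$

Let first $H=0$, so that $\Phi=V\times\tilde V^\perp$ and $\Phi^\perp=V^\perp\times\tilde V$. Suppose $a\in V$, $w\in\tilde V^\perp$, and $aw\le0$. Choose $\tilde a\in\tilde V$ with the signs of $a$. Then $\tilde aw\le0$ and $\tilde a^Tw=0$, so $\tilde aw=0$ and hence $aw=0$. The second condition in (2.2) follows symmetrically. Thus (2.3) holds for some $\kappa$. It remains true for $H\ge0$, because $(a+Hw)w\ge aw$.

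The point $\lceil y^*,0\rfloor$ is a solution, so $\mathcal B$ contains all indices. The statements on (2.5) and (2.6) follow from the form of $\Phi$.

A strictly feasible point has $0<s\in W$. Conversely, if $0<w\in W$, then $\lceil y^*+Hw,w\rfloor$ is strictly feasible. By Stiemke's theorem of the alternative, such a $w$ exists if and only if $\tilde V\cap\mathbb R^\nu_+=\{0\}$. Since $V\sim\tilde V$, this is equivalent to $V\cap\mathbb R^\nu_+=\{0\}$, which means that $F$ is bounded. ∎

### 3.3. Characterization of the limit.

THEOREM 3.4. *Assume that HLCP is sufficient and solvable. For every starting point $z^0>0$ and every $p>0$, the system* (3.1) *has exactly one solution, namely $y=x_{\mathcal B}(0,p)$. For feasible paths $c$ may be replaced by $0$ in* (3.1).

*The subspace $\tilde V$ belongs to $\mathcal R(V)$. Conversely, every element of $\mathcal R(V)$ is the subspace $\tilde V$ of a sufficient HLCP with the same optimal face.*

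*Proof.* With $\lambda=\tau/\tau_0$ we have

$$z(\tau,p)-\lambda z^0-(1-\lambda)z^*\in\Phi .$$

Taking the components $s_{\mathcal B}$, using $s^*=0$, and dividing by $-\tau$, we obtain

$$w(\tau):=c-p_{\mathcal B}/x_{\mathcal B}(\tau,p)\in W,\qquad 0<\tau\le\tau_0 . \tag{3.3}$$

Let $y=x_{\mathcal B}(0,p)\in F$ and $a=y^*-y\in V$. As $\tau\to0$, the product $a_iw_i(\tau)$ stays bounded if $y_i>0$ and tends to $-\infty$ if $y_i=0$. Since $\psi(aw(\tau))\ge0$, the second case cannot occur. Hence $y\in F^\circ$, and (3.1) follows by passing to the limit in (3.3).

If $y'$ also satisfies (3.1), then $a=y-y'\in V$ and $w=p_{\mathcal B}/y-p_{\mathcal B}/y'\in W$, and

$$aw=-p_{\mathcal B}\,a^2/(yy')\le0 .$$

Lemma 3.1(a) gives $y'=y$.

If $\bar b=0$, then $z^0-z^*\in\Phi$, so $c\in W=\tilde V^\perp$. The last two assertions are Lemmas 3.1(c) and 3.3. ∎

In particular, the limit does not depend on the weights $p_{\mathcal J}$. We can now say exactly when the monotone description of the limit remains valid.

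COROLLARY 3.5. *For a sufficient pair $(Q,R)$ the following are equivalent.*

(i) *For every $b$ such that HLCP is solvable and every starting point $z^0>0$, the limit $z(0,e)$ is the shifted analytic center.*

(ii) *If $\lceil u,v\rfloor\in\Phi$ and $uv=0$, then $\lceil v,u\rfloor\in\Phi^\perp$.*

*For the standard LCP with $s=Mx+q$, condition* (ii) *says that $u(Mu)=0$ implies $(M+M^T)u=0$.*

*Proof.* Both conditions are invariant under exchanges of $x_i$ and $s_i$. If (ii) holds, then $V\subset\tilde V$ by (2.5). The dimensions agree, so $V=\tilde V$, and (i) follows from Theorem 3.4.

Assume (i), and let $\lceil u,v\rfloor\in\Phi$ with $uv=0$. After exchanging variables we may suppose $v=0$. For $b=Qe$ the point $\lceil e,0\rfloor$ is a solution, so $\mathcal B$ contains all indices and $u\in V$. Take any $w\in W$ with $w<e$, and start at $z^0=\lceil e/(e-w),\,e-w\rfloor$. Then $\tau_0=1$ and $c=e-w$, so $y=e$ satisfies (3.1). By (i) it is the shifted analytic center, which gives $w\perp V$. Such vectors $w$ span $W$. Therefore $u\perp W$, that is, $\lceil0,u\rfloor\in\Phi^\perp$. ∎

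Condition (ii) holds for positive semidefinite matrices and for $P$-matrices. When it fails, the handicap determines how far from the analytic center the limit can be.

THEOREM 3.6. *Let $F$ be a bounded set of the form* (2.6)*, let $y\in F$, and let $\kappa\ge0$. The following are equivalent.*

(i) *$y$ is the limit of the feasible central path of some strictly feasible $P_*(\kappa)$ HLCP with optimal face $F$.*

(ii) *$y$ is the analytic center of $F$ with some weights $d\in[1,1+4\kappa]^\nu$.*

*Every such point satisfies*

$$y_i\ \ge\ \frac{\max\{y_i':y'\in F\}}{1+(1+4\kappa)(\nu-1)},\qquad i=1,\dots,\nu, \tag{3.4}$$

*and the denominator is best possible for all $\nu$ and $\kappa$.*

*Proof.* If (i) holds, then $e/y\in W$ by Theorem 3.4. Lemma 3.1(b) provides $d\in[1,1+4\kappa]^\nu$ with $d/y\perp V$, which is (ii).

If (ii) holds, consider (3.2) with $\tilde V=dV$ and $H=0$. For $\lceil u,v\rfloor\in\Phi$ we have $\psi(uv)\ge d^T(uv)=0$, so the problem is $P_*(\kappa)$. It is strictly feasible by Lemma 3.3, and its central path ends at $y$ because $e/y\perp dV$.

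For $y'\in F$, the relation $d/y\perp y'-y$ gives

$$d_i\,y_i'/y_i\le\sum_jd_j\,y_j'/y_j=e^Td,$$

and (3.4) follows. Equality holds for $i=1$ if $F=\{y\ge0:e^Ty=1\}$ and $d=(1,1+4\kappa,\dots,1+4\kappa)^T$, since then $y=d/e^Td$. ∎

### 3.4. Dependence on the weights.

The weights $d$ in Theorem 3.6 are found after the limit is known. We now ask whether a single $d$ can serve for all the weighted paths of a problem.

Fix a bounded set $F$ of the form (2.6). The feasible paths of a strictly feasible sufficient HLCP with optimal face $F$ define a *limit map*

$$\ell:\mathbb R^\nu_{++}\to F^\circ,\qquad \ell(p_{\mathcal B})=x_{\mathcal B}(0,p).$$

By Theorem 3.4 it depends only on $F$ and $\tilde V$, and we denote it by $\ell_{\tilde V}$. In this subsection we write $p$ for $p_{\mathcal B}$. Let $\mathcal L(F)$ be the set of all limit maps, with the topology of pointwise convergence. We call $\ell$ *classical* if there is $d>0$ such that, for every $p$, the point $\ell(p)$ is the analytic center with weights $dp$.

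THEOREM 3.7. *The map $\tilde V\mapsto\ell_{\tilde V}$ is a homeomorphism from $\mathcal R(V)$ onto $\mathcal L(F)$. The limit map $\ell_{\tilde V}$ is classical if and only if $\tilde V=dV$ for some $d>0$.*

*Proof.* The map is well defined and onto by Lemma 3.3 and Theorem 3.4. Let the columns of $A$ and $\tilde A$ be bases of $V$ and $\tilde V$. Then $\ell_{\tilde V}(p)=y^*+A\xi$, where

$$\tilde A^T\big(p/(y^*+A\xi)\big)=0 .$$

Suppose $\eta$ is in the kernel of the Jacobian with respect to $\xi$, and put $y=y^*+A\xi$. Then $a=A\eta\in V$ and $-pa/y^2\in W$, so $a=0$ by Lemma 3.1(a). The implicit function theorem and the uniqueness in Theorem 3.4 show that $\ell_{\tilde V}(p)$ is continuous in $\tilde V$.

Since $W=\tilde V^\perp$ contains a positive vector, it has a basis of positive vectors $w^j$. Put $p^j=y^*w^j$, so that $\ell_{\tilde V}(p^j)=y^*$. For any $U\in\mathcal R(V)$ the vectors $p^j/\ell_U(p^j)$ lie in $U^\perp$. If the finitely many points $\ell_U(p^j)$ are close to $y^*$, then these vectors are close to the $w^j$ and form a basis of $U^\perp$. This proves injectivity and the continuity of the inverse.

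The last assertion follows from injectivity, because $\ell_{dV}(p)$ is the analytic center with weights $dp$. ∎

We use two results from matroid theory. By Brylawski and Lucas [4], two real representations of a binary matroid differ only by a nonsingular linear map and a rescaling of the vectors by nonzero factors. This applies to the rows of a totally unimodular matrix. By Mnëv's universality theorem [18], [1, section 8.6], every nonempty finite simplicial complex is homotopy equivalent to the realization space of an oriented matroid of rank 3.

COROLLARY 3.8. *Let $F$ be bounded, and let $V=\operatorname{range}A$ with $A\in\mathbb R^{\nu\times k}$ of rank $k$.*

(i) *If $A$ is totally unimodular, then all maps in $\mathcal L(F)$ are classical.*

(ii) *If all $k\times k$ minors of $A$ are nonzero and $2\le k\le\nu-2$, then $\mathcal R(V)$ is open in the Grassmannian, and $\ell_{\tilde V}$ is not classical for almost every $\tilde V\in\mathcal R(V)$.*

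(iii) *Every nonempty finite simplicial complex is homotopy equivalent to $\mathcal L(F)$ for some three-dimensional polytope $F$.*

*Proof.* (i) Let $\tilde V\sim V$. The two subspaces define the same matroid, so by [4] we have $\tilde V=gV$ for a vector $g$ without zero entries. Let $a\in V$ be a nonzero vector of minimal support. Then $ga$ has minimal support in $\tilde V$, so it is a multiple of any vector of $\tilde V$ having the signs of $a$. Thus $g$ has constant sign on the support of $a$, and $|g|a\in\tilde V$. The vectors of minimal support span $V$, whence $\tilde V=|g|V$.

(ii) The nonvanishing of all maximal minors depends only on the supports of the vectors in the subspace. It therefore holds throughout $\mathcal R(V)$, and this set is open by Lemma 3.2. Its dimension $k(\nu-k)$ exceeds $\nu-1$. The subspaces $dV$ depend smoothly on $\nu-1$ parameters, so they form a null set.

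(iii) Choose a matrix $A_0$ with three independent columns and no zero row such that $\mathcal R(\operatorname{range}A_0)$ has the required homotopy type. Let $F$ be the set of nonnegative vectors $\lceil e+A_0\xi,\,e-A_0\xi\rfloor$, which is a three-dimensional polytope. The elements of $\mathcal R(V)$ are precisely the spaces $\{\lceil a,-da\rfloor:a\in U\}$ with $U\in\mathcal R(\operatorname{range}A_0)$ and $d>0$. Hence $\mathcal R(V)$ is homeomorphic to the product of $\mathcal R(\operatorname{range}A_0)$ and an open orthant, and Theorem 3.7 applies. ∎

*Example.* For $t>1$ consider the LCP

$$s=\begin{pmatrix}0&0&t&1\\0&0&1&t\\-2&-1&0&0\\-1&-2&0&0\end{pmatrix}x+\begin{pmatrix}0\\0\\1\\1\end{pmatrix}.$$

After exchanging $x_i$ and $s_i$ for $i=3,4$, it has the form (3.2) with $H=0$. The spaces $V$ and $\tilde V$ are the graphs of $-G_2$ and $-G_t$, where $G_t=\left(\begin{smallmatrix}t&1\\1&t\end{smallmatrix}\right)$. By Lemmas 3.2 and 3.3 the problem is sufficient, and its solution set is the same quadrilateral for all $t>1$. Row and column scalings of a $2\times2$ matrix $G$ preserve $G_{11}G_{22}/(G_{12}G_{21})$. The limit map is therefore classical only for $t=2$.

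### 3.5. Computational complexity.

In this subsection a maximal complementarity solution is part of the input. The LCP is thus already solved, and $F$, $V$, $\tilde V$ are available by linear algebra. We say that $\hat y$ approximates $y>0$ *within a factor* $\Gamma$ if $y/\Gamma\le\hat y\le\Gamma y$.

PROPOSITION 3.9. *Suppose that a strictly feasible sufficient HLCP and a maximal complementarity solution are given. If the limit map is classical, in particular if $V$ is the range of a totally unimodular matrix, then the limit of the feasible central path can be approximated within a factor $2$ in polynomial time.*

*Proof.* The space $W$ contains a positive vector, so $F$ is bounded by Lemma 3.1(a). The conditions $d\ge e$ and $dV\subset\tilde V$ are linear in $d$ and solvable by Theorem 3.7. We find such a $d$ by linear programming.

The limit $y$ minimizes $f(y')=-\sum_id_i\log y_i'$ on $F^\circ$. As in the proof of (3.4), we have $y\ge y^*/e^Td$. On the polytope $\{y'\in F:y'\ge y^*/(2e^Td)\}$ the function $f$ has a Lipschitz constant of polynomial encoding length. The ellipsoid method [10] therefore finds in polynomial time a point $\hat y\in F^\circ$ with $f(\hat y)\le f(y)+0.1$. With $\rho=\hat y/y$, the relation $d/y\perp V$ gives

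$$f(\hat y)-f(y)=\sum_id_i(\rho_i-1-\log\rho_i).$$

All terms are nonnegative and $d\ge e$, so $1/2\le\rho_i\le2$. ∎

Proposition 3.9 covers optimal faces defined by bounds and by inequalities $\xi_i-\xi_j\le r$. We show that the situation changes if inequalities $\pm(\xi_i-\gamma\xi_j)\le r$ are allowed.

A *game* consists of a directed graph with vertices $1,\dots,k$ and $m$ arcs, rational rewards $r_\alpha$ on the arcs, and a rational discount factor $0<\gamma<1$. Loops and parallel arcs are allowed. Each vertex has a type $\sigma_i\in\{1,-1,0\}$. Vertices of type $\pm1$ are *player vertices* and have at least one outgoing arc. Vertices of type $0$ are *chance vertices* and have exactly two.

For $\xi\in\mathbb R^k$, let $T_i(\xi)$ be the maximum, the minimum, or the mean of the numbers $r_\alpha+\gamma\xi_j$ over the arcs $\alpha=(i,j)$, according as $\sigma_i=1$, $-1$, or $0$. The map $T$ is a $\gamma$-contraction in the maximum norm, and its fixed point $\xi^*$ is the *value vector*. For $\alpha=(i,j)$ put

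$$t_\alpha(\xi)=\xi_i-\gamma\xi_j-r_\alpha .$$

An arc leaving a player vertex is *optimal* if $t_\alpha(\xi^*)=0$. To *solve* the game is to find an optimal arc at every player vertex, after which $\xi^*$ is obtained from a linear system. The value problem for simple stochastic games reduces in polynomial time to solving such games, by Condon's passage to stopping games [5]. Mean payoff games reduce to games without chance vertices [24].

THEOREM 3.10. *Given a game and a rational number $\Gamma\ge1$, one can construct in polynomial time a sufficient HLCP of dimension $n\le2m$, together with*

- *a feasible point $z^0>0$ with $x^0s^0=e$,*
- *a strictly complementary solution, and*
- *an affine parametrization of the optimal face by a polytope with at most two variables per inequality,*

*such that the game can be solved in polynomial time from any approximation of $x(0,e)$ within a factor $\Gamma$. If the game has no chance vertices, the same holds for $x(0,p)$ with any $p\in[1,\Gamma]^n$.*

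*Proof.* We scale the rewards so that $|r_\alpha|\le1-\gamma$. Then $\|\xi^*\|_\infty\le1$. Let $D$ be a common denominator of $\gamma$ and the rewards.

The vector $\xi^*$ solves a nonsingular linear system. It consists of $t_\alpha=0$ for one optimal arc at each player vertex, and $t_\alpha+t_{\alpha'}=0$ for the two arcs at each chance vertex. After multiplication by $D$ the system is integral, and the rows of its matrix have $1$-norm at most $4D$. By Cramer's rule, every nonoptimal arc $\alpha$ leaving a player vertex $i$ satisfies

$$\sigma_it_\alpha(\xi^*)\ge\Delta:=(4D)^{-k-1}. \tag{3.5}$$

We define the following numbers, all of polynomial encoding length:

$$\varepsilon=\frac{\Delta}{5\Gamma^2},\qquad \delta=(1-\gamma)\varepsilon,\qquad \Omega=\frac{8m\Gamma}{\delta},\qquad \tilde\gamma=\frac{\delta}{7m\Omega\Gamma}.$$

Note that $\varepsilon<1$, $\Omega\ge56$, and $0<\tilde\gamma<1$.

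*The two subspaces.* Let $y(\xi)\in\mathbb R^n$ have the components

$$\begin{aligned}
y_\alpha&=\sigma_it_\alpha(\xi)&&\text{for each arc $\alpha$ leaving a player vertex $i$},\\
y_i&=5-\sigma_i\xi_i&&\text{for each player vertex $i$},\\
y_\alpha^\pm&=5\pm t_\alpha(\xi)&&\text{for each arc $\alpha$ leaving a chance vertex}.
\end{aligned} \tag{3.6}$$

Then $n\le2m$, and $y(\xi)=y(0)+A(\gamma)\xi$, where each row of $A(\gamma)$ is $\pm e_i^T$ or $\pm(e_i-\gamma e_j)^T$. Selecting one outgoing arc at each vertex gives a strictly diagonally dominant submatrix. Hence $A(\gamma)$ has rank $k$ for every $\gamma\in(0,1)$.

We claim that each minor of $A(\gamma)$, regarded as a function of $\gamma$, has constant sign (possibly zero) on $(0,1)$. Each entry has this property. If some row or column of a square submatrix has at most one nonzero entry, we expand along it and use induction on the size. Otherwise every row and every column has exactly two nonzero entries, and after permutations the submatrix splits into cyclic blocks. The determinant of such a block has the form $\pm\gamma^{j}\pm\gamma^{l}$. It vanishes at $\gamma=1$, where all row sums of the block are zero. It therefore equals $\pm(\gamma^j-\gamma^l)$, and the claim follows.

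Let $\tilde A$ be obtained from $A(\tilde\gamma)$ by multiplying the rows of the second kind in (3.6) by $\Omega$. By the claim and Lemma 3.2,

$$V:=\operatorname{range}A(\gamma)\ \sim\ \tilde V:=\operatorname{range}\tilde A .$$

*Location of the twisted center.* Call $p\in[1,\Gamma]^n$ *admissible* if, for each chance vertex $i$, its four components belonging to the arcs leaving $i$ have a common value, which we denote by $p_i$. This covers both cases of the theorem. We show that for every admissible $p$ there is $\xi$ with

$$\|\xi-\xi^*\|_\infty\le\varepsilon,\qquad y(\xi)>0,\qquad \tilde A^T\big(p/y(\xi)\big)=0 . \tag{3.7}$$

Let $\phi(t)=1/(5+t)-1/(5-t)$. For an arc $\alpha$ leaving $i$ define

$$f_\alpha(t)=\begin{cases}p_\alpha/t\quad\text{on }\{\sigma_it>0\}&\text{if }\sigma_i\ne0,\\[2pt] p_i\,\phi(t)\quad\text{on }(-5,5)&\text{if }\sigma_i=0.\end{cases}$$

The $i$th component of the equation in (3.7) is

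$$\sum_{\alpha\text{ leaves }i}f_\alpha(t_\alpha(\xi))=\frac{\sigma_i\Omega p_i}{5-\sigma_i\xi_i}+\tilde\gamma\sum_{\alpha\text{ enters }i}f_\alpha(t_\alpha(\xi)). \tag{3.8}$$

We apply Brouwer's theorem on the box

$$\mathcal X=\{(\xi,h)\in\mathbb R^k\times\mathbb R^k:\ \|\xi-\xi^*\|_\infty\le\varepsilon,\ \|h\|_\infty\le\delta/7\}.$$

Given $(\xi,h)\in\mathcal X$, put $g_\alpha=r_\alpha+\gamma\xi_j$ for $\alpha=(i,j)$. Then $\|\xi\|_\infty\le2$ and $|g_\alpha|\le2$. Define $\xi'$ and then $h'$ by

$$\sum_{\alpha\text{ leaves }i}f_\alpha(\xi_i'-g_\alpha)=\frac{\sigma_i\Omega p_i}{5-\sigma_i\xi_i}+h_i,\qquad\quad h_j'=\tilde\gamma\sum_{\alpha=(i,j)\text{ enters }j}f_\alpha(\xi_i'-g_\alpha), \tag{3.9}$$

where every argument is required to lie in the domain of $f_\alpha$.

At a player vertex the first equation becomes

$$\sum_{\alpha\text{ leaves }i}\frac{p_\alpha}{\sigma_i(\xi_i'-g_\alpha)}=E_i,\qquad E_i:=\frac{\Omega p_i}{5-\sigma_i\xi_i}+\sigma_ih_i\in\Big[\frac\Omega8,\ \Omega\Gamma\Big].$$

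On the half-line where all denominators are positive, the left side is strictly monotone with range $(0,\infty)$. So $\xi_i'$ exists and is unique. The smallest denominator is $|\xi_i'-T_i(\xi)|$, and therefore

$$|\xi_i'-T_i(\xi)|\le m\Gamma/E_i\le\delta,\qquad |f_\alpha(\xi_i'-g_\alpha)|\le\Omega\Gamma . \tag{3.10}$$

At a chance vertex, the left side of the first equation in (3.9) decreases from $+\infty$ to $-\infty$ on a nonempty interval, so again $\xi_i'$ exists and is unique. Let $t$ and $t'$ be the two arguments $\xi_i'-g_\alpha$. Since $\phi$ is odd and its derivative is at most $-2/25$,

$$|\xi_i'-T_i(\xi)|=\tfrac12|t+t'|\le\tfrac{25}{4}\,|\phi(t)-\phi(-t')|\le\tfrac{25}{4}|h_i|\le\delta .$$

Combining the two cases with the contraction property of $T$, we get

$$\|\xi'-\xi^*\|_\infty\le\delta+\gamma\varepsilon=\varepsilon .$$

In particular $|\xi_i'-g_\alpha|\le4$. Since $|\phi|\le1$ on $[-4,4]$, the second bound in (3.10) also holds at chance vertices. Consequently

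$$\|h'\|_\infty\le\tilde\gamma\,m\,\Omega\Gamma=\delta/7 .$$

Thus $(\xi,h)\mapsto(\xi',h')$ maps $\mathcal X$ into itself, and it is continuous by the implicit function theorem. At a fixed point we have $\xi_i'-g_\alpha=t_\alpha(\xi)$. Hence all components of (3.6) are positive and (3.8) holds. This proves (3.7).

*The complementarity problem.* By (3.7) with $p=e$, both $y(0)+V$ and $W=\tilde V^\perp$ contain positive vectors. Linear programming yields rational positive vectors $y^*\in y(0)+V$ and $w\in W$ in polynomial time. Scale $w$ so that $y^*w\le e$, and consider (3.2) with

$$H=\operatorname{diag}\big((e-y^*w)/w^2\big).$$

Its matrices $Q,R$ and its right-hand side are computed by Gaussian elimination. By Lemma 3.3 it is sufficient, it has the strictly complementary solution $\lceil y^*,0\rfloor$, and its optimal face is $\{y(\xi):y(\xi)\ge0\}$. The point

$$z^0=\lceil y^*+Hw,\,w\rfloor=\lceil e/w,\,w\rfloor$$

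is feasible and satisfies $x^0s^0=e$.

*Solving the game.* By Theorem 3.4, for admissible $p$ we have $x(0,p)=y(\xi)$ with $\xi$ as in (3.7). Since $|t_\alpha(\xi)-t_\alpha(\xi^*)|\le2\varepsilon$, optimal arcs have $y_\alpha\le2\varepsilon$. By (3.5), nonoptimal arcs at player vertices have $y_\alpha\ge\Delta-2\varepsilon$. The choice of $\varepsilon$ gives

$$2\varepsilon\Gamma<(\Delta-2\varepsilon)/\Gamma .$$

Hence, if $\hat y$ approximates $y(\xi)$ within a factor $\Gamma$, then at each player vertex an outgoing arc with the smallest $\hat y_\alpha$ is optimal. ∎

Since $\Gamma$ is encoded in binary, it may be exponentially large in the size of the game. The last assertion of the theorem allows us to pass from exact paths to the iterates of algorithms.

COROLLARY 3.11. *Let $0<\beta<1$, and apply Theorem* 3.10 *to a game without chance vertices, with $\Gamma\ge2m/\beta$. Let $(z^l)$ be a sequence of strictly feasible points with $x^ls^l\ge\beta\mu(z^l)e$ and $\mu(z^l)\to0$. Then the game can be solved in polynomial time from an approximation within a factor $\Gamma$ of any accumulation point of $(x^l)$.*

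*Proof.* The vectors $p^l=x^ls^l/(\beta\mu(z^l))$ lie in $[1,n/\beta]^n\subset[1,\Gamma]^n$, and $z^l=z(\beta\mu(z^l),p^l)$ for large $l$. By Theorem 2.1 and compactness, every accumulation point of $(x^l)$ equals $x(0,p)$ for some $p\in[1,\Gamma]^n$. ∎

The corollary applies, for instance, to the methods of [20] started at $z^0$, with $\beta=\beta_*$. It does not conflict with their iteration bounds, because our construction does not keep the handicap polynomially bounded.

## 4. Conclusions.

The limit of a weighted central path of a solvable sufficient LCP is governed by two realizations of one oriented matroid. The first is given by the solution set, and the second can be any other realization. For monotone problems the two coincide. For totally unimodular solution sets they differ by a scaling, and the limit is still the minimizer of a reweighted logarithmic barrier. In general, locating the limit in a known solution set is at least as hard as solving simple stochastic games. We do not know whether it is as hard as solving an arbitrary sufficient LCP.
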